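# OPTIMAL DERIVATIVE-FREE FAMILIES IN ROOT-FINDING WITHOUT DIFFERENTIABILITY AT THE ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free iterations are often recommended for nonsmooth equations, although their high orders are proved for smooth ones. We give a family without memory which uses four function values and has order eight whenever $f$ has a cubic expansion, with nonzero slope and fourth-order remainder, on the side of the root where the iteration starts. This improves both the order and the hypothesis of Soleymani's seventh-order theorem. Order is meant in the logarithmic sense: the error equation contains an unbounded factor, which may grow arbitrarily slowly. The factor is necessary, since every four-value method without memory whose error is $O(e^8)$ at all smooth simple roots has order at most four at some piecewise smooth root. For four-value methods built from arithmetic operations and comparisons, the best order at piecewise smooth roots is five. With $n\ge3$ values the three orders are $2^{n-1}$, $2^{n-2}$ and $2^{n-2}+1$, and each is sharp. We also find the optimal order for one-sided expansions with prescribed real exponents.

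**Keywords:** derivative-free families, nonsmooth equations, optimal order, iterations without memory.

**Mathematics Subject Classification:** 65H05.

## 1. INTRODUCTION

Equations $f(x)=0$ containing absolute values, maxima or minima are natural candidates for derivative-free solvers. Their roots may lie exactly where the formula for $f$ changes, and then the Taylor expansions behind the usual error equations are not available. We ask what order of convergence can be reached in this situation. All computations are in exact real arithmetic.

By an *$n$-value method* we mean a derivative-free iteration without memory whose cycle is

$$\xi_1=x,\qquad u_k=f(\xi_k),\qquad \xi_{k+1}=\varphi_{k+1}(x,u_1,\dots,u_k),\quad 1\le k\le n. \tag{1.1}$$

The next iterate is $\Phi_f(x)=\xi_{n+1}$. The rules $\varphi_k$ are arbitrary real functions independent of $f$, extended arbitrarily wherever a formula is undefined. The *order* at a root $\alpha$ is

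$$\liminf_{x\to\alpha}\frac{\ln|\Phi_f(x)-\alpha|}{\ln|x-\alpha|},$$

and the order from one side is defined likewise. We speak of *strict order* $p$ if $\Phi_f(x)-\alpha=O(|x-\alpha|^p)$. Constants and neighbourhoods may depend on $f$. The efficiency index of a method of order $p$ is $p^{1/n}$.

We call $\alpha$ a *corner root* if $f$ is of class $C^n$ on $[\alpha-d,\alpha]$ and on $[\alpha,\alpha+d]$ for some $d>0$, and its one-sided derivatives at $\alpha$ are nonzero and of the same sign. Smooth simple roots are included. For $n\ge 3$ we determine the best order that can be guaranteed at all corner roots in three classes of methods.

| Class of $n$-value methods | Best order | $n=4$ |
|---|---|---|
| All methods | $2^{n-1}$ | 8 |
| Methods using only arithmetic operations and comparisons | $2^{n-2}+1$ | 5 |
| Methods of strict order $2^{n-1}$ at all smooth simple roots | $2^{n-2}$ | 4 |

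Section 2 reviews earlier work. Section 3 constructs the new families and derives their error equations. Section 4 proves the optimality statements. Section 5 compares several schemes on a nonsmooth test equation, and Section 6 concludes.

## 2. LITERATURE REVIEW

Steffensen's method [11] has order two at smooth simple roots and uses two values. Kung and Traub [5] obtained strict order $2^{n-1}$ from $n$ values by inverse interpolation. They conjectured that no method without memory does better, even if some evaluations are of derivatives. Woźniakowski [13] proved this for Hermitian information, and Colbrook [3] has recently proved it in general.

Soleymani [9, Theorem 3.1] showed that the family

$$\begin{cases}
w=x+f(x),\qquad y=x-\dfrac{f(x)}{f[x,w]},\qquad z=y-\dfrac{f(y)}{f[x,y]+f[y,w]-f[x,w]},\\[3mm]
\Phi_f(x)=z-\dfrac{f(z)}{f[x,z]}\Big[1+\dfrac{f(y)}{f(w)}+\dfrac{f(z)}{f(y)}+\dfrac{2+f[x,w]}{(1+f[x,w])^2}\Big(\dfrac{f(y)}{f(x)}\Big)^2+\gamma\dfrac{f(z)}{f(x)}+\delta\dfrac{f(z)}{f(w)}\Big]
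\end{cases}\tag{2.1}$$

has order seven at simple roots of sufficiently differentiable functions. Here $f[\cdot,\cdot]$ is a divided difference and $\gamma,\delta\in\mathbb R$. Under the same hypothesis, many four-value methods of strict order eight are known, for example [5, 8, 10]. By Theorem 4.4, each of them has order at most four at some corner root.

For semismooth equations, Potra, Qi and Sun [6] gave a quadratically convergent two-value method whose auxiliary point is very close to the iterate. Two cycles give order four from four values. This is the best earlier result known to us for methods (1.1) at corner roots, and our first step adapts its idea. Other approaches use more information, such as piecewise linearizations [4], or supergradients of a concave function together with memory [12].

Several further tools have antecedents. Displacing an interpolation estimate so that it falls on a chosen side of the root is familiar from enclosure methods [1]. Interpolation by real powers is generalized Richardson extrapolation [7]. Constructing one hard function through corrections which preserve earlier answers goes back to [2] and is used in [3]. Cut-off perturbations of the inverse function appear in [12].

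## 3. ONE-SIDED DERIVATIVE-FREE FAMILIES

Our aim is to keep every evaluation on one side of the root. Fix a weight function $\omega:(0,\infty)\to[1,\infty)$ such that

$$\omega(r)\to\infty,\qquad \frac{\ln\omega(r)}{\ln r}\to0\qquad(r\to0^+).$$

One choice is $\omega(r)=1+|\ln r|$. Let $N(\xi_1,\dots,\xi_k)$ be the value at $0$ of the polynomial of degree less than $k$ which takes the value $\xi_j$ at $|f(\xi_j)|$. With $\omega_i=\omega(|f(x_i)|)$, consider

$$\begin{cases}
w_i=x_i+|f(x_i)|/\omega_i,\qquad \sigma_i=\operatorname{sgn}\big(|f(w_i)|-|f(x_i)|\big),\\
y_i=N(x_i,w_i)+\sigma_i\omega_i^2\,|f(x_i)f(w_i)|,\\
z_i=N(x_i,w_i,y_i)+\sigma_i\omega_i^2\,|f(x_i)f(w_i)f(y_i)|,\\
x_{i+1}=N(x_i,w_i,y_i,z_i)+\sigma_i\omega_i^2\,|f(x_i)f(w_i)f(y_i)f(z_i)|.
\end{cases}\tag{3.1}$$

This scheme uses four values, as (2.1) does. Write $e_i=x_i-\alpha$.

**Theorem 3.1.** *Suppose that*

$$f(\alpha+e)=c_1e+c_2e^2+c_3e^3+O(e^4),\qquad c_1\ne0,$$

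*as $e\to0$ from one side. If $x_0\neq\alpha$ lies on that side and is close enough to $\alpha$, then*

(i) *the scheme (3.1) is well defined, all its points lie on that side, and $x_i\to\alpha$ monotonically with order eight;*

(ii) *its error equation is*

$$e_{i+1}=\operatorname{sgn}(e_i)\,|c_1|^{11}\,\omega_i^8\,e_i^8\,(1+o(1)). \tag{3.2}$$

*Proof.* Let $s=\pm1$ denote the side and put $c=|c_1|$. Call the points of one cycle $\xi_1,\dots,\xi_5$, and set $r_j=|f(\xi_j)|$, $\omega=\omega(r_1)$ and $\Pi_k=r_1\cdots r_k$. Reverting the expansion gives, on side $s$,

$$s(\xi-\alpha)=b_1r+b_2r^2+b_3r^3+O(r^4),\qquad r=|f(\xi)|,\quad b_1=1/c. \tag{3.3}$$

Since $\xi_2-\xi_1=o(r_1)$, the point $\xi_2$ is on side $s$ and $r_2\sim r_1$. Subtracting the two instances of (3.3) gives $sr_1/\omega=b_1(r_2-r_1)+O(r_1^2)$. Hence

$$r_2-r_1\sim \frac{s\,r_1}{b_1\omega}, \tag{3.4}$$

and the scheme finds the correct side, $\sigma=s$.

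Let $2\le k\le4$. Suppose that $\xi_1,\dots,\xi_k$ are on side $s$ and that $r_j/r_{j-1}\to0$ for $3\le j\le k$. Interpolation reproduces the terms of (3.3) of degree less than $k$, and the remainder at $r_j$ is $O(r_j^k)$. By Lagrange's formula,

$$|N(\xi_1,\dots,\xi_k)-\alpha|\le C\,\Pi_k\sum_{j=1}^k\prod_{m\ne j}\frac{r_j}{|r_m-r_j|}=O(\omega\Pi_k).$$

Indeed, each factor is bounded except when $\{j,m\}=\{1,2\}$, and then it is $O(\omega)$ by (3.4). The added term in (3.1) therefore dominates:

$$\xi_{k+1}-\alpha=s\,\omega^2\Pi_k\,(1+O(1/\omega)). \tag{3.5}$$

Thus $\xi_{k+1}$ is on side $s$ and $r_{k+1}\sim c\,\omega^2\Pi_k=o(r_k)$, which continues the induction. Successively,

$$r_3\sim c\,\omega^2r_1^2,\qquad r_4\sim c^2\omega^4r_1^4,\qquad \xi_5-\alpha\sim s\,c^3\omega^8r_1^8.$$

As $r_1\sim c|e_i|$, this is (3.2). Since $\omega_i=|e_i|^{-o(1)}$, statement (i) follows. ∎

Nothing is assumed on the other side of $\alpha$, where $f$ need not be defined. For $n=4$, the hypothesis holds on both sides of every corner root. In particular, it holds under the hypothesis of [9, Theorem 3.1], and then $e_{i+1}=o(e_i^7)$.

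The scheme belongs to a larger class. Let $n\ge2$, and let $\Lambda$ be a given list of real exponents $0=\lambda_0<\lambda_1=1<\lambda_2<\dots<\lambda_n$. We say that $\alpha$ has *type $\Lambda$* on side $s$ if, as $\xi\to\alpha$ from that side, $r=|f(\xi)|\to0$ and

$$s(\xi-\alpha)=b_1r^{\lambda_1}+\dots+b_{n-1}r^{\lambda_{n-1}}+O(r^{\lambda_n}),\qquad b_1>0. \tag{3.6}$$

Put $\delta_j=\lambda_j-\lambda_{j-1}$ and define

$$P_0=1,\qquad P_k=\sum_{j=1}^k\delta_jP_{k-j}. \tag{3.7}$$

Then $P_0=P_1<P_2<\dots<P_n$. Corner roots have type $\lambda_j=j$ on both sides, and for this type $P_n=2^{n-1}$.

Let $p_k$ be the linear combination of $r^{\lambda_0},\dots,r^{\lambda_{k-1}}$ with $p_k(r_j)=\xi_j$ for $j\le k$, where $r_j=|f(\xi_j)|$. The general family is

$$\begin{cases}
\xi_1=x,\quad \omega=\omega(r_1),\quad \xi_2=x+r_1/\omega,\quad \sigma=\operatorname{sgn}(r_2-r_1),\\
\xi_{k+1}=p_k(0)+\sigma\omega^2\Pi_k,\qquad \Pi_k=\prod_{j=1}^k r_j^{\delta_{k+1-j}},\qquad 2\le k\le n.
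\end{cases}\tag{3.8}$$

**Theorem 3.2.** *Let $\alpha$ have type $\Lambda$ on side $s$. For starting points on that side close enough to $\alpha$, the $n$-value method (3.8) is well defined, stays on that side, and converges monotonically with order exactly $P_n$.*

*Proof.* We obtain (3.4) and $\sigma=s$ as before, now using $r_1^{\lambda_2}=o(r_1/\omega)$. Let $k\ge2$, and suppose that $\xi_1,\dots,\xi_k$ are on side $s$ with $r_j=r_1^{P_{j-1}+o(1)}$.

Consider $D=\det(r_j^{\lambda_m})_{1\le j\le k,\;0\le m<k}$. Its term belonging to a bijection $\pi:\{1,\dots,k\}\to\{0,\dots,k-1\}$ has modulus

$$r_1^{\sum_jP_{j-1}\lambda_{\pi(j)}+o(1)}.$$

By the rearrangement inequality, the sum is least for exactly two bijections: $\pi(j)=k-j$, and the one obtained by exchanging $\pi(1)$ and $\pi(2)$. With $E=\prod_j r_j^{\lambda_{k-j}}$, these two terms add up to

$$\pm E\big(1-(r_2/r_1)^{\delta_{k-1}}\big).$$

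All other terms are $O(Er_1^\kappa)$ for some $\kappa>0$. By (3.4), $|D|\ge cE/\omega$ with $c>0$, so $p_k$ exists and is unique.

By (3.6) and Cramer's rule, $p_k(0)-\alpha=D'/D$, where $D'$ is obtained by replacing the column of ones by entries $O(r_j^{\lambda_k})$. The same rearrangement, together with $r_2\sim r_1$, gives

$$D'=O\Big(\prod_jr_j^{\lambda_{k+1-j}}\Big)=O(E\,\Pi_k).$$

Hence $p_k(0)-\alpha=O(\omega\Pi_k)$, and (3.5) holds again. By (3.7), $\Pi_k=r_1^{P_k+o(1)}$. This continues the induction, and $k=n$ gives the theorem. ∎

For example, series reversion shows that the root $0$ of $x+|x|^{3/2}$ has type $\lambda_j=(j+1)/2$, $j\ge1$. Four values then give order $P_4=17/4$.

At corner roots, the efficiency index of (3.1) is $8^{1/4}\approx1.682$, compared with $2^{1/2}\approx1.414$ for the method of [6].

## 4. OPTIMALITY OF THE FAMILIES

We describe hard functions through their inverses. Let $Q_\Lambda$ be the space of functions

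$$q(u)=a_0+\sum_{j=1}^na_j^{\pm}|u|^{\lambda_j}\qquad(\pm u\ge0),$$

normed by the largest modulus of a coefficient. Write $Q_c$ for this space when $\lambda_j=j$, and $Q_s\subset Q_c$ for the polynomials of degree at most $n$.

For any of these spaces $Q$, let $\mathcal G(Q)$ consist of the functions $g=Jg+R$ such that $Jg\in Q$, the function $R\in C^\infty(\mathbb R)$ vanishes at $0$ with all its derivatives, and $\sup_{u\ne0}|g'(u)-1|<1/2$. Then

$$\tfrac12|u-v|\le|g(u)-g(v)|\le2|u-v|. \tag{4.1}$$

The increasing function $f=g^{-1}$ has the root $g(0)$. This root has type $\Lambda$ on both sides if $Q=Q_\Lambda$, and is a corner root if $Q=Q_c$. If $Q=Q_s$, then $f\in C^\infty$.

Fix a method. A *run* of $g$ from $x$ is the cycle (1.1) for $f=g^{-1}$, so that $\xi_j=g(u_j)$. Its error is $\mathcal E(g,x)=|\xi_{n+1}-g(0)|$. The run is *regular* if $u_1,\dots,u_n\neq0$. A change of $g$ which preserves $g(u_1),\dots,g(u_k)$ preserves $u_1,\dots,u_k$ and $\xi_{k+1}$.

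Take $\chi\in C^\infty(\mathbb R)$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$, and put $\chi_\rho(u)=\chi(u/\rho)$. For $\rho,\eta\in(0,1]$ define the ball

$$\mathcal B(g,\rho,\eta)=\{g+\chi_\rho q:\ q\in Q,\ \|q\|\le\eta\}.$$

Let $\psi$ be positive and continuous on $(0,\infty)$. A ball contained in $\mathcal G(Q)$ is *$\psi$-controlled* if there is an $M$ such that $\mathcal E(h,x)\le M\psi(x-h(0))$ for all regular runs with $h$ in the ball and $0<x-h(0)<1/M$.

**Lemma 4.1.** *Suppose that $\mathcal E(g,x)=O(\psi(x-g(0)))$ as $x\downarrow g(0)$, for every $g\in\mathcal G(Q)$. Then, for every $g\in\mathcal G(Q)$ and $\varepsilon>0$, there is a $\psi$-controlled ball whose centre $g_0$ satisfies $\|Jg_0-Jg\|<\varepsilon$.*

*Proof.* Suppose not, and put $h_0=g$. At stage $m\ge1$, choose $\rho_m\le1/m$ smaller than all the numbers $|u_j|$ in the runs selected earlier. For $\eta_m$ as specified below, the ball $\mathcal B(h_{m-1},\rho_m,\eta_m)$ lies in $\mathcal G(Q)$ and is not controlled. It therefore contains a function $h_m=h_{m-1}+\chi_{\rho_m}q_m$ with a regular run, from some $x_m$ and with output $y_m$, such that

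$$0<x_m-h_m(0)<1/m,\qquad |y_m-h_m(0)|>m\,\psi(x_m-h_m(0)).$$

These inequalities persist if $h_m(0)$ is moved by at most some $\tau_m>0$.

We take $\eta_m\le2^{-m}\min(1,\varepsilon,\tau_1,\dots,\tau_{m-1})$, and so small that $\|q\|\le\eta_m$ implies

$$\sup|(\chi_{\rho_m}q)'|\le2^{-m-1}\big(\tfrac12-\sup|g'-1|\big),\qquad \|(1-\chi_{\rho_m})q\|_{C^m[-1,1]}\le2^{-m}.$$

Then $\|Jh_m-Jg\|<\varepsilon$, so the construction continues.

The sum $h=g+\sum\chi_{\rho_m}q_m$ is locally finite away from $0$. On $[-1,1]$ it equals $g+\sum q_m-\sum(1-\chi_{\rho_m})q_m$. The last series converges in every $C^j$ norm, and each of its terms vanishes near $0$. Thus $h\in\mathcal G(Q)$.

The run of $h$ from $x_m$ is that of $h_m$, and $|h(0)-h_m(0)|\le\tau_m$. Hence the error for $h$ is not $O(\psi)$, a contradiction. ∎

We shall repeatedly use the following *move*. Let $u_1,\dots,u_k$ be the first values in a run of $g$, and put $d=|\xi_{k+1}-g(0)|$. Suppose that $\|q\|\le1$ and that $\chi_\rho q$ vanishes at $u_1,\dots,u_k$. Replace $g$ by $g\pm\theta\chi_\rho q$, where $\theta=\eta/(2n)$ and the sign moves the root away from $\xi_{k+1}$. Provided the new function is in $\mathcal G(Q)$, the first $k$ values are unchanged, and for the new function

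$$|\xi_{k+1}-g(0)|=d+\theta|q(0)|,\qquad |u_{k+1}|\ge\tfrac12\big(d+\theta|q(0)|\big)\quad\text{if }k<n. \tag{4.2}$$

At most $n$ moves with the same $\rho$ stay in the ball of radius $\eta/2$ about the initial function.

**Theorem 4.2.** *For every $\Lambda$ and every $n$-value method, there is an increasing function with a root of type $\Lambda$ on both sides at which the order from the right is at most $P_n$. Thus (3.8) has optimal order.*

*Proof.* We first show that if $q(r)=\sum_{j=0}^ma_jr^{\lambda_j}$ vanishes at $0<s_1<\dots<s_m$, then

$$|a_j|\le C|a_0|\prod_{l\le j}s_l^{-\delta_l},\qquad 0\le j\le m, \tag{4.3}$$

with $C$ depending only on $\Lambda$. This is trivial for $m=0$. By Rolle's theorem applied to $r^{-\lambda_m}q$, the function $\sum_{j<m}(\lambda_j-\lambda_m)a_jr^{\lambda_j}$ has a zero in each interval $(s_l,s_{l+1})$. Induction gives (4.3) for $j<m$. The case $j=m$ then follows from $|a_m|\le\sum_{j<m}|a_j|s_m^{\lambda_j-\lambda_m}$ and $s_l\le s_m$.

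Suppose the theorem is false. Lemma 4.1 gives a $\psi$-controlled ball $\mathcal B(g_0,\rho,\eta)$ in $\mathcal G(Q_\Lambda)$, where $\psi(t)=t^{P_n}/(1+|\ln t|)$. Start from $x=g_0(e)$ with $e>0$ small, so that $u_1=e$. Below, $c$ denotes positive constants independent of $e$.

Assume $|u_j|\ge ce^{P_{j-1}}$ for $j\le k$. Let $s_1<\dots<s_m$ be the distinct numbers among $|u_1|,\dots,|u_k|$ which are at most $1$. At least $l$ of the $|u_j|$ are at most $s_l$, and one of these has index at most $k-l+1$. Hence $s_l\ge ce^{P_{k-l}}$.

Choose $q(u)=\sum_{j\le m}a_j|u|^{\lambda_j}$ of norm one vanishing at $s_1,\dots,s_m$. Then $\chi_\rho q$ vanishes at $u_1,\dots,u_k$, and (4.3) and (3.7) give $|q(0)|\ge ce^{P_k}$. For $k<n$, the move yields $|u_{k+1}|\ge ce^{P_k}$ and continues the induction.

The move for $k=n$ yields a regular run of some $h$ in the ball with error at least $ce^{P_n}$. By (4.1), $x-h(0)\in[e/2,2e]$. This contradicts control as $e\to0$. ∎

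For corner roots, the bound $2^{n-1}$ also follows from [3]. We next show why the factor $\omega$ is needed.

**Lemma 4.3.** *Let $Q$ be $Q_s$ or $Q_c$, and let $\mathcal B(g,\rho,\eta/2)\subset\mathcal G(Q)$. Suppose the first $k$ values in the run of $g$ from $x$ are nonzero, where $1\le k\le n$. Let $q\in Q$ vanish at these values, have degree at most $k$ on each side, and satisfy $\|q\|\le1$ and $\Delta=|q(0)|>0$. Put $d=|\xi_{k+1}-g(0)|$. Then some $h$ in this ball has a regular run with the same first $k$ values and*

$$\mathcal E(h,x)\ge c\,\Delta^{2^{n-k}}.$$

*If $k<n$, then also $\mathcal E(h,x)\ge c\,(\Delta\min(1,d))^{2^{n-k-1}}$. Here $c>0$ depends only on $n$ and $\eta$.*

*Proof.* Make the move with $q$. If $k=n$, use (4.2). Otherwise replace $q$ by $q(u)(u-u_{k+1})/(1+|u_{k+1}|)$. This function satisfies the hypotheses for $k+1$. By (4.2), the modulus of its value at $0$ is at least $c\,\Delta\max\{\Delta,\min(1,d)\}$. Repeating the step gives both estimates. ∎

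**Theorem 4.4.** *Let $n\ge3$.*

(i) *If an $n$-value method has strict order $2^{n-1}$ at every simple root of every $C^\infty$ function, then its order is at most $2^{n-2}$ at some corner root. In particular, no $n$-value method has strict order $2^{n-1}$ at all corner roots.*

(ii) *Some $n$-value method has strict order $2^{n-1}$ at all simple roots of $C^n$ functions and order at least $2^{n-2}$ at all corner roots.*

*Proof.* (i) Suppose the order exceeds $2^{n-2}$ at every corner root. Then Lemma 4.1 applies to $Q_c$ with $\psi(t)=t^{2^{n-2}}/(1+|\ln t|)$. It also gives a $t^{2^{n-1}}$-controlled ball $\mathcal B(g_0,\rho,\eta)$ in $\mathcal G(Q_s)$.

*Step 1: restrictions from smooth functions.* There is a constant $K$ with the following property. If $h=g_0+\chi_\rho\ell$, with $\ell$ affine and $\|\ell\|\le\eta/2$, then every run of $h$ with $0<u_1<1/K$ satisfies

$$|\xi_2-x|\le Ku_1,\qquad |u_2|\min(1,|\xi_3-h(0)|)\le Ku_1^3. \tag{4.4}$$

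Indeed, Lemma 4.3 with $k=1$ and $q=(u-u_1)/(1+u_1)$, combined with control, gives

$$c\big(u_1\min(1,|\xi_2-h(0)|)\big)^{2^{n-2}}\le M(2u_1)^{2^{n-1}}.$$

This yields the first inequality and $u_2=O(u_1)$. The second is trivial if $u_2=0$. Otherwise it follows in the same way with $k=2$ and $q=(u-u_1)(u-u_2)/((1+u_1)(1+|u_2|))$.

*Step 2: a function with large curvature.* Put

$$\alpha_0=g_0(0),\qquad b=g_0'(0),\qquad\gamma=\eta/4,\qquad\beta(x,u)=\frac{x-\varphi_2(x,u)}{u}\quad(u>0).$$

There are an open interval $I\subset(\alpha_0-\gamma,\alpha_0+\gamma)$ and a number $b^*=b\pm\gamma$ such that each $(\alpha,0)$ with $\alpha\in I$ is a limit of pairs with $|\beta-b^*|\ge\gamma$. To see this, suppose first that every $(\alpha,0)$ with $|\alpha-\alpha_0|<\gamma$ is a limit of pairs with $\beta\le b$. Then take $b^*=b+\gamma$. Otherwise $\beta>b$ for all pairs near one such point, and we take $b^*=b-\gamma$ and a short interval about that point.

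Fix $\alpha_1\in I$ and $A$ with $(A-1)\gamma/4-4K/\gamma\ge2$. For small $\rho'$ the function

$$g_0+\big(\alpha_1-\alpha_0+(b^*-b)u\big)\chi_\rho+Au^2\chi_{\rho'}$$

is in $\mathcal G(Q_c)$, since the derivative of its last term is $O(A\rho')$. Lemma 4.1 gives a $\psi$-controlled ball $\mathcal B(G_0,\rho_1,\eta_1)$ in $\mathcal G(Q_c)$ with

$$\alpha:=G_0(0)\in I,\qquad|G_0'(0^+)-b^*|<\gamma/2,\qquad\tfrac12(G_0-g_0)''(0^+)>A-1.$$

Let $(x,u_1)\to(\alpha,0)$ through pairs with $u_1>0$ and $|\beta-b^*|\ge\gamma$. All statements below hold far enough along this sequence. Put $G=G_0+(x-G_0(u_1))\chi_{\rho_1}$. Then $G(u_1)=x$, and $\mathcal B(G,\rho_1,\eta_1/2)$ lies in the controlled ball. In the run of $G$,

$$\xi_2-G(0)=\big(G_0'(0^+)-\beta+o(1)\big)u_1,$$

so $|u_2|\ge\gamma u_1/4$. Applying (4.4) with the constant $\ell=x-g_0(u_1)$ gives $|\xi_2-x|\le Ku_1$, and hence $u_2=O(u_1)$.

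*Step 3: one evaluation is lost.* Suppose first that $u_2<0$ or $u_2=u_1$. Put $\Delta=\min(u_1,|u_2|)$ and

$$q=\Delta(1-u/u_1)\quad(u\ge0),\qquad q=\Delta(1-u/u_2)\quad(u\le0).$$

Lemma 4.3 with $k=2$ gives a regular run in the controlled ball with error at least $cu_1^{2^{n-2}}$.

Now suppose that $0<u_2\ne u_1$. Let $\ell$ be the affine interpolant of $H=G-g_0$ at $u_1,u_2$. Its coefficients tend to $\alpha-\alpha_0$ and $G_0'(0^+)-b$, so $\|\ell\|\le\eta/2$. The smooth function $h=g_0+\chi_\rho\ell$ has the same first two values as $G$, and hence the same $\xi_3$. Moreover,

$$h(0)-G(0)=-H[0,u_1,u_2]\,u_1u_2\le-(A-1)\gamma u_1^2/4.$$

By (4.4), $|\xi_3-h(0)|\le4Ku_1^2/\gamma$. Thus $\xi_3-G(0)\le-2u_1^2$, and $u_3\le-u_1^2$ in the run of $G$. Put $\Delta=\min(u_1u_2,u_1^2)$ and

$$q=\Delta(1-u/u_1)(1-u/u_2)\quad(u\ge0),\qquad q=\Delta(1-u/u_3)\quad(u\le0).$$

Then $\|q\|\le1$, and Lemma 4.3 with $k=3$ again gives error at least $cu_1^{2^{n-2}}$.

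In both cases, control and (4.1) require the error to be $o(u_1^{2^{n-2}})$. This contradiction proves (i).

(ii) Take $\xi_2=x+f(x)^2$ and $\omega=\omega(|u_1|)$. Near a corner root $f$ is monotone, so the signs of $f[\xi_1,\xi_2]$ and $u_j$ reveal the side of $\xi_j$. If a value is zero, the method returns that node.

For $k\ge2$, let $T_k=|u_1\cdots u_k|$, and let $X_k$ be the value at $0$ of the polynomial of degree less than $k$ through all the pairs $(u_j,\xi_j)$. Form the product of the $|u_j|$ on each side separately, an empty product being $1$. Let $S_k$ be the smaller product, and let $Y_k$ be the analogue of $X_k$ using only that side. The interpolation error formula gives $Y_k-\alpha=O(S_k)$. Hence $\alpha$ lies in $I_k=[Y_k-\omega S_k,\,Y_k+\omega S_k]$ for $x$ close to $\alpha$.

If $|u_j|\le\omega T_{j-1}$ for all $3\le j\le k$, let $\xi_{k+1}$ be the point of $I_k$ nearest to $X_k$. Otherwise let it be the endpoint of $I_k$ on the side defining $S_k$. If this repeats a node, displace it by at most $T_k\le S_k$ to a new point.

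At a smooth simple root, $X_k-\alpha=O(T_k)$, and projection onto $I_k$ does not increase the error. All tests are passed and $T_{k+1}=O(T_k^2)$. The final error is therefore $O(|e|^{2^{n-1}})$, where $e=x-\alpha$.

At any corner root, $u_{k+1}=O(\omega S_k)$. The product on the side receiving the new node is then $O(\omega T_k)$, so $S_{k+1}=O(\omega T_k)$. Let $m$ be the index of the first failed test, with $m=n$ if there is none. The earlier tests give $T_{m-1}\le|e|^{2^{m-2}-o(1)}$, so $S_m$ obeys the same bound. For $m\le k<n$, the new node lies on the side defining $S_k$, and $S_{k+1}=O(\omega S_k^2)$. The final error is $O(\omega S_n)$, which is at most $|e|^{2^{n-2}-o(1)}$. ∎

The family (2.1) uses only rational operations, whereas (3.1) uses the weight $\omega$. Call a method *arithmetic* if each rule is computed by a finite decision tree using real constants, the four arithmetic operations and comparisons, and never dividing by zero. For $n\ge3$, an example is

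$$\begin{cases}
\xi_2=x+r_1^2,\qquad\xi_3=x+2r_1^2,\qquad\sigma=\operatorname{sgn}(r_2-r_1),\\
\xi_{k+1}=N(\xi_1,\dots,\xi_k)+\sigma r_2\cdots r_k\quad(3\le k<n),\\
\xi_{n+1}=N(\xi_1,\dots,\xi_n).
\end{cases}\tag{4.5}$$

**Theorem 4.5.** *Let $n\ge3$. The method (4.5) has strict order $2^{n-2}+1$ at every corner root. Every arithmetic $n$-value method has order at most $2^{n-2}+1$ at some corner root.*

*Proof.* The first three nodes of (4.5) lie on one side, $\sigma$ identifies that side, and $r_1\sim r_2\sim r_3$. While the nodes stay there, the interpolation error is $O(r_1\cdots r_k)$, which the added term dominates. Hence they all stay there, and $r_{k+1}\asymp r_2\cdots r_k$ for $3\le k<n$. It follows that $r_2\cdots r_n\asymp r_1^{2^{n-2}}$. This proves the first statement.

*Formal runs.* For the second statement, run the method in the ordered field $\mathbb R((e))$ of Laurent series, with $e$ a positive infinitesimal. Let $v$ denote the lowest exponent of a series, with $v(0)=\infty$. A parameter is a vector $p=(\alpha,c_1^\pm,\dots,c_n^\pm)$ with entries in $\mathbb R[[e]]$, where $c_1^\pm$ have positive constant terms. Write $p(0)$ for its vector of constant terms. The starting point satisfies $\varepsilon=x-\alpha>0$ and $v(\varepsilon)=1$.

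Call a node $\xi$ *near* if $v(\xi-\alpha)\ge1$. A near node receives the answer $F^\pm(\xi)=\sum_jc_j^\pm(\xi-\alpha)^j$, according to its side. Any other node receives $\operatorname{sgn}(\xi-\alpha)$. The *pattern* of the run lists the signs of $\xi_j-\alpha$ and the exponents $a_j=v(\xi_j-\alpha)$, for $j\le n+1$.

There are finitely many branches, counting the choices of answer formula. On each of them, the tested quantities, the divisors and the differences $\xi_j-\alpha$ are rational functions of $(p,\varepsilon)$. For those which are not identically zero, take the lowest nonzero coefficients in $\varepsilon$ of numerator and denominator. Let the polynomial $Z(p)$ be the product of all these coefficients.

If $Z(p(0))\ne0$, the signs of the factors of $Z$ at $p(0)$ determine the branch and the pattern. So the pattern depends only on $p(0)$ and is locally constant on $\{Z\neq0\}$.

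Fix a real parameter $p$ with $Z(p)\ne0$, and take $x=\alpha+e$. On each side, add the exponents $a_j$ of the near nodes with $j\le k$. Let $U_k$ be the larger sum and $V_k$ the smaller. We claim, for $1\le k\le n$:

(a) $a_{k+1}\le U_k$.

(b) If $a_{k+1}=U_k$ and $V_k,a_1,\dots,a_k<U_k$, then $p$ can be replaced by another real parameter with $Z\ne0$ so that the first $k$ entries of the pattern and $a_{k+1}$ are unchanged, while $\xi_{k+1}$ lies on the side with the smaller sum.

Since $a_1=1$, we may assume by induction that $U=U_k$ is finite. For real $T$, put $\alpha_T=\alpha+Te^U$. Let $W^\pm(\xi)=\prod(\xi-\xi_j)$, taken over the near nodes with $j\le k$ on the respective side. Replace the two polynomials by

$$F^\pm(\xi)-\frac{F^\pm(\alpha_T)}{W^\pm(\alpha_T)}\,W^\pm(\xi),$$

and let $p_T$ consist of $\alpha_T$ and their Taylor coefficients at $\alpha_T$.

For small $T$, the first $k$ nodes keep their signs and exponents relative to $\alpha_T$. Their answers, and hence $\xi_{k+1}$, are then unchanged. The two quotients have exponents at least $0$ and $U-V_k$, and $p_T(0)\to p$ as $T\to0$. If $a_{k+1}>U$, then $v(\xi_{k+1}-\alpha_T)=U$ for small $T\ne0$, contrary to local constancy of the pattern. This proves (a).

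Under the hypotheses of (b), the first $k$ nodes keep their signs and exponents for every real $T$. The side with the larger sum contains $m\ge2$ near nodes. The vector $p_T(0)$ differs from $p$ only in the coefficient $c_m$ of that side, and does so by a fixed multiple of $T$. In particular, both slopes remain positive. The polynomial $T\mapsto Z(p_T(0))$ is nonzero at $T=0$, and hence for all large $|T|$. For large $|T|$, the series $\xi_{k+1}-\alpha_T$ has exponent $U$ and the sign of $-T$. Replacing $p$ by a suitable $p_T(0)$ proves (b).

*Counting exponents.* Put $M_k=2^{k-2}+1$, so that $M_{k+1}=2M_k-1$. We arrange, successively for $k=2,\dots,n$, that

$$U_k\le M_k,\qquad V_k,a_1,\dots,a_k\le M_k-1.$$

This holds for $k=2$ by (a). In the next step, $V_{k+1}$ and $a_{k+1}$ are at most $U_k\le M_{k+1}-1$. Also $U_{k+1}\le2M_k-1$ unless $a_{k+1}=U_k=M_k$. In that case (b) applies and gives $U_{k+1}=U_k+V_k\le2M_k-1$. Finally, (a) gives $a_{n+1}\le M_n$.

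*A real function.* For the final real parameter, all formal quantities are rational functions of $e$. The nodes which are not near stay outside some fixed neighbourhood of $\alpha$ as $e\to0^+$. Choose $f$ equal to $F^\pm$ close to $\alpha$, equal to $\operatorname{sgn}(\xi-\alpha)$ outside that neighbourhood, and smooth away from $\alpha$. For small real $e>0$, the actual run follows the formal one. Its error is asymptotic to a nonzero multiple of $e^{a_{n+1}}$, so the order is at most $M_n$. ∎

## 5. REPORT ON A TEST EQUATION

We compare four-value schemes on the familiar nonsmooth test function

$$f(x)=\begin{cases}x(x+1),&x<0,\\-2x(x-1),&x\ge0,\end{cases}$$

near its corner root $0$, starting from a small $x=e<0$. The results are asymptotic calculations, not floating-point experiments.

For (2.1), and for the Kung–Traub scheme with $w=x+f(x)$, we have up to terms $O(e^3)$

$$y=2e^2,\qquad f(y)=4e^2,\qquad z=-2e^2,\qquad f(z)=-2e^2.$$

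Thus the third node crosses the root, as in the proof of Theorem 4.4. The weight in (2.1) tends to $1/2$, while the last Kung–Traub step agrees to leading order with the secant through $y$ and $z$.

For (4.5) we use the inverse branch $x=-(r+r^2+2r^3+5r^4+\cdots)$ and $r_4\sim e^2$. For (3.1) we use (3.2).

**Table 1.** Error after one cycle as $e\to0^-$

| Scheme | Leading term | Order from the left |
|---|---|---|
| Soleymani (2.1), any $\gamma,\delta$ | $-e^2$ | 2 |
| Kung–Traub, four values | $-\tfrac23e^2$ | 2 |
| (4.5), $n=4$ | $-5e^5$ | 5 |
| (3.1) | $-\omega^8e^8$ | 8 |

## 6. CONCLUDING REMARKS

Four function values without memory give order eight under a one-sided expansion alone, and $n$ values give the optimal order $2^{n-1}$ at every corner root. For prescribed exponents $\Lambda$, the optimal order is the number $P_n$ in (3.7).

At smooth roots, the error (3.2) is asymptotically larger than that of a classical eighth-order method because of the factor $\omega^8$. Theorem 4.4 shows that some such factor is unavoidable: requiring error $O(e^8)$ at all smooth simple roots reduces the best guaranteed order at corner roots to four. Theorem 4.5 shows that arithmetic operations and comparisons alone cannot guarantee more than five. All these results are local, and the effect of rounding errors has not been studied here.

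## REFERENCES

[1] G. Alefeld, F.A. Potra, *Some efficient methods for enclosing simple zeros of nonlinear equations*, BIT 32 (1992), 334–344.

[2] R. Brent, S. Winograd, P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math. 20 (1973), 327–341.

[3] M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660.

[4] A. Griewank, T. Streubel, L. Lehmann, M. Radons, R. Hasenfelder, *Piecewise linear secant approximation via algorithmic piecewise differentiation*, arXiv:1701.04368.

[5] H.T. Kung, J.F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM 21 (1974), 643–651.

[6] F.A. Potra, L. Qi, D. Sun, *Secant methods for semismooth equations*, Numer. Math. 80 (1998), 305–324.

[7] A. Sidi, *Practical Extrapolation Methods*, Cambridge University Press, 2003.

[8] A. Singh, J.P. Jaiswal, *A class of optimal eighth-order Steffensen-type iterative methods for solving nonlinear equations and their basins of attraction*, arXiv:1404.3053.

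[9] F. Soleymani, *Some efficient seventh-order derivative-free families in root-finding*, Opuscula Math. 33 (2013), 163–173.

[10] F. Soleymani, *Efficient optimal eighth-order derivative-free methods for nonlinear equations*, Japan J. Indust. Appl. Math. 30 (2013), 287–306.

[11] J.F. Steffensen, *Remarks on iteration*, Skand. Aktuarietidskr. 16 (1933), 64–72.

[12] J. Wang, H. Chen, Y. Xia, *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.

[13] H. Woźniakowski, *Maximal order of multipoint iterations using n evaluations*, in: Analytic Computational Complexity, Academic Press, 1976.
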